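\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\He}{\operatorname{He}}

\begin{document}
\title{The Optimal Exponent for Multivariate Representations of Marked Hawkes Processes with Gradual Onset}
\author{Claude}
\date{Autonomous unpublished manuscript}
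\maketitle

\begin{abstract}
Marked Hawkes processes can be approximated by unmarked multivariate Hawkes processes with one component for each cell of a partition of the mark space. We ask how many components are needed when the components may have arbitrary kernels and overlapping mark distributions. The target is subcritical and starts from an empty history. Its kernel is smooth, positive at positive lags, of the same order for all marks, non-degenerate in marks from $[0,1]^d$, and vanishes like $t^p$ at lag zero, with $p>0$. We prove that on a long window $[0,T)$ every representation with $K$ components has squared Hellinger error at least $c\min\{1,TK^{-(4+2/p)/d}\}$. We construct subcritical representations that attain this bound up to a factor $K^\epsilon$, and up to a constant for finite-rank kernels built from exponential polynomials. The number of components needed to reproduce the law of the process is therefore $T^{dp/(4p+2)+o(1)}$, whereas the threshold for partitions is $T^{d/2}$. For real marks and the kernel $te^{-\beta t}$, the two thresholds are $T^{1/6}$ and $T^{1/2}$.
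\end{abstract}

\section{Introduction}
Hawkes processes \cite{Hawkes} describe events that trigger further events, such as earthquakes \cite{Ogata} and infections. An event usually carries a mark, for instance a magnitude or a location, that affects its offspring. Triggering may also need time to build up. This is the case in contagion, and it is modelled by gamma or Weibull kernels that vanish at lag zero.

Davis, Kresin, Baeumer and Wang \cite{DKBW} replace a marked process by an unmarked $K$-variate Hawkes process, with one component for each cell of a partition of the mark space. A related device appears in \cite{BM}. They prove that along a fixed realisation the two conditional intensities can be made arbitrarily close in $L^1$. Their theorem gives no rate, and they leave convergence in law open. They also liken their representation to a histogram, and propose looking for an analogue of a kernel density estimator. A $K$-variate process has $K^2$ kernels, so the value of any such method depends on how small $K$ can be.

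The closest later work that we know of gives convergence results and upper bounds for particular schemes. Baars, Laeven and Mandjes \cite{BLM} prove that averaging the parameters over the cells of finer and finer partitions gives convergence in probability, uniformly on compact time intervals. Uda and Koyama \cite{UK} bound the errors in the first two moments of a model aggregated in space and time, and Coutin and Khabou \cite{CK} study discretisation in time. We know of no lower bound that applies to all multivariate representations. For finite Gaussian mixtures, the corresponding question is studied by Ma, Wu and Yang \cite{MWY}.

Classical approximation theory suggests an answer. In dimension $d$, histograms with $K$ cells have error $K^{-1/d}$, and positive smoothing methods saturate at $K^{-2/d}$, a phenomenon that goes back to Korovkin \cite{Korovkin}. The first rate turns out to be correct for partitions, but the second is not the limit for Hawkes representations. The genealogy is unobserved, so an error in the offspring of an event can be corrected by the next generation. How much can be corrected depends on how soon after its birth an event can reproduce.

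\subsection{Our contribution}
We consider smooth, subcritical, non-degenerate targets whose kernel is of order $t^p$ near lag zero. The precise assumptions are A1--A4 in Section \ref{sec:notation}, and they allow non-separable processes. We prove that on a long window $[0,T)$ no $K$-component representation has squared Hellinger error below
\[c\min\{1,\,TK^{-(4+2/p)/d}\}.\]
The kernels and mark distributions of the representation are arbitrary, and it need not be subcritical. We then construct representations which show that the exponent is optimal for every such target. For partitions we find the exact order $\min\{1,TK^{-2/d}\}$. Overlapping components thus more than double the exponent, but smoothness of the target in its marks gives no further gain.

Several ingredients have precedents. Our test statistic is a quadratic form in factorially weighted count probabilities. Petrillo \cite{Petrillo} uses such forms to test whether a process is Cox, and also uses the vanishing of a kernel at zero to rule out a latent random intensity. Our lower bound combines this kind of statistic with the volume argument of quantisation theory \cite{GL} and the chain rule behind Hellinger processes \cite{JS}. The construction uses Gauss quadrature, as is usual for finite mixtures \cite{MWY}, and a barycentric spanner \cite{AK}.

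Section \ref{sec:notation} gives the definitions and assumptions. Section \ref{sec:results} states the results with sketches of their proofs, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Marked Hawkes Processes and Their Representations}\label{sec:notation}
Let $\M=[0,1]^d$, with Lebesgue measure. The target is the point process $N=\{(t_\ell,M_\ell)\}$ on $[0,\infty)\times\M$ with conditional intensity
\begin{equation}\label{eq:target}
\lambda(t,y|\HH_t)=\lambda_0(y)+\sum_{\ell:t_\ell<t}k(t-t_\ell,M_\ell,y),
\end{equation}
where $\HH_t$ records the times and marks before $t$. As in \cite{DKBW}, all processes start from an empty history. The non-separable processes of that paper have $k(t,x,y)=g(t;x)\,\E[\xi(x)f_2(y)]$, with a random productivity $\xi$ and a random mark density $f_2$. We write $P$ for the law of $N$ and $P_T$ for its law on $[0,T)$.

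We use the cluster description of \cite{HO} throughout. Immigrants arrive with intensity $\lambda_0$, and each event $(s,x)$ independently has a Poisson process of children with intensity $k(t-s,x,y)$.

A \emph{representation with $K$ components} consists of a $K$-variate Hawkes process with intensities
\[\lambda_{0i}+\sum_{j=1}^K\int_{[0,t)}g_{ij}(t-u)\,dN_j(u),\qquad 1\le i\le K,\]
together with probability measures $q_1,\dots,q_K$ on $\M$. Here $\lambda_{0i}\ge0$, and the $g_{ij}$ are any non-negative locally integrable functions. Each event of type $i$ independently receives a mark with law $q_i$, and the types are then erased. We write $Q_T$ for the law of the resulting marked process on $[0,T)$. The representation is \emph{subcritical} if the matrix $(\norm{g_{ij}}_1)$ has spectral radius below one, which is the usual condition for a stationary version to exist.

A \emph{partition representation} is one in which the $q_i$ are carried by disjoint sets $A_i$, so that the marks reveal the types. The representation of \cite{DKBW} is of this kind, with $q_i$ uniform on $A_i$ and parametric kernels. Allowing the $q_i$ to overlap is one way to make their kernel density proposal precise.

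We measure error by the Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2/2\le\sup_B|P(B)-Q(B)|\le H$, and $H^2$ is at most the Kullback--Leibler divergence. Define
\[e(K,T)=\inf H^2(P_T,Q_T),\]
where the infimum is over all representations with at most $K$ components. Let $e_{\rm part}(K,T)$ be the same infimum over partition representations.

We make the following assumptions on the target. Smooth means infinitely differentiable.
\begin{itemize}
\item[A1.] The function $\lambda_0$ is smooth and positive on $\M$, and $k$ is smooth on $(0,\infty)\times\M^2$. For some $\sigma>0$ and all $j,\alpha,\beta$,
\[|\partial_t^j\partial_x^\alpha\partial_y^\beta k(t,x,y)|\le C_{j\alpha\beta}\,t^{-j}(1+t)^{-1-\sigma}.\]
\item[A2.] There are $p>0$ and a non-increasing function $w:[0,\infty)\to(0,\infty)$ such that, with $\bar k(t)=\min\{1,t^p\}w(t)$, for some $c>0$ and all $\alpha,\beta$,
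\[k(t,x,y)\ge c\,\bar k(t),\qquad|\partial_x^\alpha\partial_y^\beta k(t,x,y)|\le C_{\alpha\beta}\,\bar k(t).\]
\item[A3.] The operator $\KK\phi(x)=\int_0^\infty\int_\M k(t,x,y)\phi(y)\,dy\,dt$ on bounded Borel functions has spectral radius below one.
\item[A4.] At some point $(t_0,x_0)$, the $d$ functions $y\mapsto\partial_{x_r}k(t_0,x_0,y)$ are linearly independent.
\end{itemize}
Assumption A2 says that excitation has onset of order $p$, and that its size at each lag is the same for all marks up to constants. By A1 and A2, $w$ is bounded and integrable. Assumption A4 says that all $d$ coordinates of a mark matter to the offspring.

For example, A1 and A2 hold for $k=g(t)\kappa(x,y)$ when $\kappa$ is smooth and positive and $g(t)$ is one of
\[t^pe^{-\beta t},\qquad t^p\exp(-\beta t^{p+1}),\qquad t^p(1+t)^{-p-1-\beta}\qquad(\beta>0).\]
In each case take $w(t)=\sup_{s\ge t}g(s)$. One further assumption is used only to remove an $\epsilon$ from the exponent.
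\begin{itemize}
\item[A5.] The kernel $k$ is a finite sum of terms $t^me^{-\beta t}\xi(x)f(y)$, with integers $m\ge0$, rates $\beta>0$ and smooth functions $\xi,f$.
\end{itemize}
Constants $c,C>0$ may depend on the target and may change from line to line. They never depend on $K$, on $T$ or on the representation.

\section{Results}\label{sec:results}
We begin with a separable example that shows where the exponent comes from. We then state the lower bound and the construction for general targets.

\subsection{A mark-separable special case}
Given its past times and types, the number of events that a representation puts in a future set is compound Poisson. The following identity is the only constraint on such counts that we need.

\begin{proposition}\label{prop:cp}
For a count $Z$ and a real number $m$, put
\[\phi_m(Z)=2\cdot\bm1\{Z=2\}-2m\,\bm1\{Z=1\}+m^2\,\bm1\{Z=0\}.\]
If $Z$ is compound Poisson, with jumps of sizes $1$ and $2$ at rates $\nu$ and $\nu'$, then
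\[\E\phi_m(Z)=\Pr(Z=0)\{(\nu-m)^2+2\nu'\}.\]
In particular, $\E\phi_m(Z)=0$ if $Z$ is Poisson with mean $m$.
\end{proposition}
\begin{proof}
Substitute $\Pr(Z=1)=\nu\Pr(Z=0)$ and $\Pr(Z=2)=(\nu^2/2+\nu')\Pr(Z=0)$.
\end{proof}

\begin{example}\label{ex:sep}
Let $d=1$ and
\[\lambda(t,y|\HH_t)=f(y)\Big(\Lambda+\sum_{\ell:t_\ell<t}\xi(M_\ell)g(t-t_\ell)\Big),\qquad g(t)=\frac{\beta^{p+1}t^pe^{-\beta t}}{p!},\]
where $\Lambda,\beta>0$ and $p\ge1$ is an integer. Suppose that the density $f$ and the productivity $\xi$ are smooth and positive, that $\xi$ is not constant, and that $\int f\xi<1$. Then A1--A5 hold. For large $T$, the theorems below give
\[e(K,T)\asymp\min\{1,TK^{-4-2/p}\},\qquad e_{\rm part}(K,T)\asymp\min\{1,TK^{-2}\}.\]
For $p=1$, one of the kernels listed in \cite{DKBW}, the exponents are $6$ and $2$.

Informally, the reason is as follows. Apply $\phi_m$ to the count in an interval of length $\delta$, where $m$ is the mean number of events that the background and the observed past would trigger directly under the target. With $K$ types, a representation knows past productivities only to within $1/K$. So $\phi_m$ has mean at least of order $\delta^2K^{-2}$. Under the target its mean is $O(\delta^{p+2})$, the probability that the interval contains both a parent and its child. These means separate when $\delta$ is a small multiple of $K^{-2/p}$. The variance is of order $\delta^2$, so each of the $T/\delta$ intervals contributes $\delta^2K^{-4}$ to $H^2$.
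\end{example}

\subsection{A lower bound for all representations}
\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that A1--A4 hold. There are $c,T_0>0$ such that, for all $K\ge1$ and $T\ge T_0$,
\[e(K,T)\ge c\min\{1,TK^{-(4+2/p)/d}\},\qquad e_{\rm part}(K,T)\ge c\min\{1,TK^{-2/d}\}.\]
\end{theorem}
\begin{proof}[Proof Sketch]
We may assume that $P_T$ and $Q_T$ are close in total variation. The marks of the representation are then spread out, so with probability bounded below a type does not locate its mark to within $cK^{-1/d}$. Proposition \ref{prop:cp} turns this into a gap between the two conditional laws on a short interval. The chain rule for the Hellinger distance adds up the gaps. Only bounded statistics are used, so no moment bounds on the representation are needed. The full proof is in Appendix \ref{app:lower}.
\end{proof}

\subsection{Attaining the exponent}
\begin{theorem}[Construction]\label{thm:upper}
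Suppose that A1--A4 hold, and let $\epsilon>0$. For every $K\ge1$ there is a subcritical representation with at most $K$ components such that
\[H^2(P_T,Q_T)\le C_\epsilon\,TK^{-(4+2/p)/d+\epsilon}\qquad\text{for all }T\ge1.\]
If A5 also holds, one may take $\epsilon=0$. Under A1--A4 there is also a subcritical partition representation with at most $K$ components and $H^2(P_T,Q_T)\le CTK^{-2/d}$ for all $T\ge1$.
\end{theorem}
\begin{proof}[Proof Sketch]
Divide $\M$ into cubes of side $h$. Within a cube, the dependence of the offspring on the mark is reproduced to high order by a positive mixture of types. Mixing adds variance of order $h^2$, which we cancel by giving pairs of siblings a negative weight. This weight is passed to the elder sibling as a small change in its own offspring, and that change is realised by further types. One finite family of types suffices for all generations. All its kernels are non-negative provided that $k\ge\eta w$, where $\eta$ is roughly $h^2$. We therefore first raise $k$ at lags below $\eta^{1/p}$, at a cost of order $T\eta^{2+1/p}$ in $H^2$. The full proof is in Appendix \ref{app:upper}.
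\end{proof}

Solving for $K$ in the two theorems gives the number of components needed to make a representation asymptotically indistinguishable from the target.

\begin{corollary}[Number of components]
Suppose that A1--A4 hold. Let $T\to\infty$ and $K=K(T)$, and put $\varkappa=dp/(4p+2)$.
\begin{itemize}
\item[(i)] If $e(K,T)\to0$, then $K/T^{\varkappa}\to\infty$. Under A5 the converse holds.
\item[(ii)] If $K\ge T^{\varkappa+\epsilon}$ for some $\epsilon>0$, then $e(K,T)\to0$.
\item[(iii)] We have $e_{\rm part}(K,T)\to0$ if and only if $K/T^{d/2}\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
The representations that attain the optimal exponent have latent types, and their kernels do not belong to a one-parameter family. We do not claim that they are identifiable in the sense of \cite{DKBW}. By Theorem \ref{thm:lower}, latent types are necessary for any improvement on the order attained by partitions.
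\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under A1--A4, the best exponent for the squared Hellinger error of a multivariate representation is $(4+2/p)/d$, compared with $2/d$ for partitions. Although it is the marks that are being discretised, the optimal exponent depends on the behaviour of the kernel in time.

Two questions remain. We do not know whether the factor $K^\epsilon$ can be removed without A5. Also, our results concern approximation of a known law, and it would be useful to know how much of the gain survives when the representation is estimated from data.

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We begin with moment bounds that are used in both appendices. By A3, the mean size of a cluster whose root has mark $x$ is the bounded function $v=\sum_{j\ge0}\KK^j1$. It satisfies $v=1+\KK v$, so it is Lipschitz by A2.

\begin{lemma}\label{lem:moments}
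For every bounded integrable $f\ge0$ on $\R$,
\[\E_P\sum_\ell f(t_\ell)\le C\norm f_1,\qquad\E_P\Big(\sum_\ell f(t_\ell)\Big)^2\le C\norm f_1(\norm f_\infty+\norm f_1).\]
\end{lemma}
\begin{proof}
Let $s_j(x)$ be the second moment of the size of a cluster with root mark $x$, cut off at generation $j$. The compound Poisson variance formula gives $s_{j+1}\le v^2+\KK s_j$. So the full size $S$ has second moment at most $\sum_j\KK^j(v^2)$, which is bounded.

If the root is placed at time $s$, the cluster contributes to $\sum_\ell f(t_\ell)$ an amount $F_s$ with $F_s\le S\norm f_\infty$ and $\int F_s\,ds\le S\norm f_1$. Campbell's formulas for the Poisson process of clusters bound the mean of the sum by $C\norm f_1$ and its variance by $C\norm f_1\norm f_\infty$.
\end{proof}

Put $\Lambda_t=1+\sum_{t_\ell<t}w(t-t_\ell)$. Since $w$ is non-increasing, the background and the events before $t$ contribute at most $C\Lambda_t$ to the intensity at every time from $t$ on. By the lemma,
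\begin{equation}\label{eq:first}
\E_P\Lambda_t\le C,\qquad\E_PN(I\times B)\le C|I||B|
\end{equation}
for all $t$, all intervals $I$ and all Borel sets $B\subset\M$.

We need two facts about the Hellinger distance. For densities $f,f'$ we have $f'-f=(\sqrt{f'}-\sqrt f)^2+2\sqrt f(\sqrt{f'}-\sqrt f)$. Hence any two laws $P',Q'$ at distance $H$ satisfy
\begin{equation}\label{eq:test}
|\E_{Q'}\phi-\E_{P'}\phi|\le\norm\phi_\infty H^2+2H(\E_{P'}\phi^2)^{1/2}.
\end{equation}
Next, let $H_t$ be the Hellinger distance between the conditional laws of the target and the representation on $[t,t+\delta)$, given $\HH_t$. Factorising the densities gives
\begin{equation}\label{eq:chain}
H^2(P_{t+\delta},Q_{t+\delta})-H^2(P_t,Q_t)=\int H_t^2\sqrt{dP_t\,dQ_t}\ge\int H_t^2\,d(P_t\wedge Q_t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: a mark that affects the future.}
By A4, the vectors $\int_B\nabla_xk(t_0,x_0,y)\,dy$ span $\R^d$ as $B$ ranges over Borel sets. Choose $B_1,\dots,B_d$ for which they form an invertible matrix. By continuity, there are $s\in(0,1]$ and a ball $\mathbb B\subset\M$ such that, for $(u,x)\in[t_0,t_0+2s]\times\mathbb B$, the corresponding matrix differs from this one in operator norm by at most half its least singular value.

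For $u\in[t_0,t_0+s]$ and $0<\delta\le s$, define
\[\Gamma_u(x)=\Big(\int_u^{u+\delta}\int_{B_r}k(u',x,y)\,dy\,du'\Big)_{1\le r\le d}.\]
Integrating the derivative along a segment gives a constant $c_1>0$ with
\begin{equation}\label{eq:bilip}
|\Gamma_u(x)-\Gamma_u(x')|\ge2c_1\delta|x-x'|\qquad(x,x'\in\mathbb B).
\end{equation}

For $t\ge t_0+s$, let $E_t$ be the event that $[t-t_0-s,t-t_0)$ contains exactly one point, and let $M$ be its mark. There is $c_0>0$, independent of $t$, such that
\begin{equation}\label{eq:c0}
P(E_t,\ M\in\mathbb B)\ge20c_0.
\end{equation}
Indeed, by \eqref{eq:first}, $\Lambda_{t-t_0-s}\le C$ with probability at least $1/2$. On that event the total intensity is at most a constant $C'$ until the second point of the window. The conditional probability of the event in \eqref{eq:c0} is then at least $s|\mathbb B|e^{-C's}\min\lambda_0$.

Fix a representation with at most $K$ components, and let $Q$ be the joint law of its times, types and marks. If $H(P_T,Q_T)>c_0$ there is nothing to prove. We may therefore assume that
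\begin{equation}\label{eq:close}
|P(G)-Q(G)|\le c_0\qquad\text{for all }G\in\HH_T.
\end{equation}
Fix $t\in[t_0+s,T-\delta]$ and put $I=[t,t+\delta)$. Define the $\HH_t$-measurable vector $\bm m=(m_1,\dots,m_d)$ by
\[m_r=\int_I\int_{B_r}\Big(\lambda_0(y)+\sum_{t_\ell<t}k(u-t_\ell,M_\ell,y)\Big)\,dy\,du.\]

\emph{Step 2: the types do not determine $\bm m$.}
By \eqref{eq:first} we can choose $\rho=cK^{-1/d}\le1$ such that $P(E_t,M\in B)\le c_0$ for every union $B$ of at most $K$ closed balls of radius $\rho$. We claim that every random vector $\bm\nu$ that is a function of the times and types before $t$ satisfies
\begin{equation}\label{eq:anti}
Q(|\bm\nu-\bm m|>c_1\delta\rho)\ge15c_0.
\end{equation}

On $E_t$, condition on all times and types before $t$, and on all marks before $t$ except $M$. Then $M$ has law $q_J$, where $J$ is the type of its event. Also $\bm m-\bm\nu$ is a fixed vector plus $\Gamma_u(M)$, for a fixed $u\in[t_0,t_0+s]$. By \eqref{eq:bilip}, the values $M\in\mathbb B$ for which $|\bm\nu-\bm m|\le c_1\delta\rho$ lie in one closed ball of radius $\rho$.

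For each type $j$, choose a closed ball $D_j$ of radius $\rho$ whose $q_j$-measure is at least half the supremum over such balls. Then
\begin{align*}
Q(E_t,\ M\in\mathbb B,\ |\bm\nu-\bm m|\le c_1\delta\rho)
&\le2\sum_jQ(E_t,\ J=j)\,q_j(D_j)\\
&\le2Q\Big(E_t,\ M\in\bigcup_jD_j\Big)\le4c_0,
\end{align*}
where the last step uses \eqref{eq:close}. Since $Q(E_t,M\in\mathbb B)\ge19c_0$, the claim follows.

\emph{Step 3: the statistic under the target.}
Choose a constant $C_*$ with $P(\Lambda_t>C_*)\le c_0$ for all $t$. From now on $\delta$ is below a small constant, so that $m_r\le C\delta\le1$ on $\{\Lambda_t\le C_*\}$ and $P(N(I\times\M)\ge1)\le c_0$. Put
\[Z_r=N(I\times B_r),\qquad\phi=\sum_{r=1}^d\phi_{m_r}(Z_r).\]

Condition on $\HH_t$ under $P$, and suppose that $\Lambda_t\le C_*$. The immigrants in $I$ and the children in $I$ of events before $t$ form a Poisson process. Its total mean is at most $C\delta$, and its mean on $I\times B_r$ is $m_r$. By A2, each of its points has a child in $I$ with probability at most $C\delta^{p+1}$. So, outside an event of probability $C\delta^{p+2}$, each $Z_r$ equals a Poisson variable with mean $m_r$. Since $|\phi|\le2d$, Proposition \ref{prop:cp} and direct calculation give
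\begin{equation}\label{eq:underP}
\begin{gathered}
\E_P[\phi|\HH_t]\le C\delta^{p+2},\qquad\E_P[\phi^2|\HH_t]\le C\delta^2,\\
P(Z_r\ge1|\HH_t)=m_r+O(\delta^2).
\end{gathered}
\end{equation}

\emph{Step 4: the statistic under the representation.}
Let $\GG_t$ record the times, types and marks before $t$. Given $\GG_t$, the immigrants in $I$ and the children in $I$ of events before $t$ form a finite Poisson process, and they start independent marked clusters. Hence each $Z_r$ is conditionally compound Poisson, with a law that depends only on past times and types. Let $\nu_r$ be its rate of jumps of size one, and put $\bm\nu=(\nu_1,\dots,\nu_d)$.

Write $p_0=Q(N(I\times\M)=0|\GG_t)$. Proposition \ref{prop:cp} gives
\begin{equation}\label{eq:underQ}
\E_Q[\phi|\GG_t]\ge p_0|\bm\nu-\bm m|^2\ge0.
\end{equation}
By Markov's inequality and \eqref{eq:close}, $Q(p_0<1/2)\le2Q(N(I\times\M)\ge1)\le4c_0$. By \eqref{eq:anti}, the event
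\[E'=\{p_0\ge1/2,\ |\bm\nu-\bm m|>c_1\delta\rho\}\]
therefore has $Q(E')\ge11c_0$. It follows that $Q(E'|\HH_t)\ge c_0$ with probability at least $10c_0$. Thus
\[G_t=\{Q(E'|\HH_t)\ge c_0,\ \Lambda_t\le C_*\}\in\HH_t\]
satisfies $Q(G_t)\ge8c_0$, and $(P_t\wedge Q_t)(G_t)\ge7c_0$ by \eqref{eq:close}. On $G_t$, inequality \eqref{eq:underQ} yields
\[\E_Q[\phi|\HH_t]\ge\tfrac12c_0c_1^2\delta^2\rho^2.\]

\emph{Step 5: summing over intervals.}
Take $\delta=c_2\rho^{2/p}$ with a small constant $c_2$. By \eqref{eq:underP}, the two conditional means of $\phi$ differ on $G_t$ by at least $c\delta^2\rho^2$. Now \eqref{eq:test} gives $c\delta^2\rho^2\le2dH_t^2+C\delta H_t$, so $H_t^2\ge c\delta^2\rho^4$ on $G_t$.

If $T\ge T_0=2t_0+4s$, then $[t_0+s,T)$ contains at least $T/(2\delta)$ consecutive intervals of length $\delta$. Summing \eqref{eq:chain} over them gives
\[H^2(P_T,Q_T)\ge cT\delta\rho^4\ge cTK^{-(4+2/p)/d}.\]

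\emph{Step 6: partitions.}
For a partition representation, apply \eqref{eq:anti} instead with $\nu_r=Q(Z_r\ge1|\GG_t)$. The marks reveal the types, so $\nu_r=Q(Z_r\ge1|\HH_t)$. Take $\delta=c_2\rho$ and
\[G_t=\{|\bm\nu-\bm m|>c_1\delta\rho,\ \Lambda_t\le C_*\}.\]
Again $(P_t\wedge Q_t)(G_t)\ge7c_0$. On $G_t$, by \eqref{eq:underP}, there is an $r$ for which the two conditional probabilities of $\{Z_r\ge1\}$ differ by at least $c\delta\rho$, while the probability under $P$ is at most $C\delta$. So \eqref{eq:test} gives $H_t^2\ge c\delta\rho^2$, and \eqref{eq:chain} gives $H^2(P_T,Q_T)\ge cT\rho^2\ge cTK^{-2/d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Since $H^2\le2$ and $T\ge1$, it suffices to treat large $K$. Divide $\M$ into cubes $A_z$ with centres $z$ and side $h$, where $1/h$ is a large integer. The likelihood formula \cite[Proposition 7.3.III]{DVJ} and the inequality $\log x\le x-1$ show that, for the processes $P'$ with intensities $\lambda'$ considered below,
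\begin{equation}\label{eq:KL}
H^2(P_T,P'_T)\le\E_P\int_0^T\!\!\int_\M\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\le\E_P\int_0^T\!\!\int_\M\frac{(\lambda-\lambda')^2}{\lambda'}.
\end{equation}

We first deal with partitions. In \eqref{eq:target}, replace $y$ and each $M_\ell$ by the centres of their cubes. This defines a partition representation with $h^{-d}$ components and kernels $g_{z'z}(t)=h^dk(t,z,z')$. By A1 and A2, its intensity satisfies $|\lambda-\lambda'|\le Ch\lambda'$ and $\lambda'\le C\Lambda_t$. So $H^2\le CTh^2$ by \eqref{eq:first} and \eqref{eq:KL}. For small $h$ it is subcritical, because
\[\sum_{z'}\norm{g_{z'z}}_1v(z')=v(z)-1+O(h)<v(z).\]
The rest of the appendix proves the main assertion.

\subsection*{A basis for the shifted kernels}
Fix an integer $n\ge4+2/p$ and a number $0<\epsilon'<1/(2n+2)$. Constants may now depend on both. Write $k_x=k(\cdot,x,\cdot)$ and $S_uf(t,y)=f(u+t,y)$, and put
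\[\FF=\{S_u\partial_x^\alpha k_x:\ u\ge0,\ x\in\M,\ 1\le|\alpha|\le n\}.\]
This family is invariant under each $S_u$. By A2, its members satisfy $|\partial_y^\beta f(t,y)|\le C_\beta w(t)$.

\begin{lemma}\label{lem:basis}
For small $h$ there are $e_1,\dots,e_L\in\FF$, with $1\le L\le Ch^{-\epsilon'}$, and coefficients $c_l(f)\in[-2,2]$ such that
\[\Big\|f-\sum_lc_l(f)e_l\Big\|_1\le h^{n+1}\qquad(f\in\FF).\]
The maps $u\mapsto c_l(S_uf)$ are continuous. Under A5 one may take $L\le C$.
\end{lemma}
\begin{proof}
The bound in A1 decreases in $t$, so it holds uniformly on $\FF$. Put $\tau=h^{n+2}$ and fix an integer $j$. Outside $\tau\le t\le\tau^{-1/\sigma}$, members of $\FF$ have $L^1$ norm $O(\tau)$. Cover this range of times by intervals whose endpoints have ratio $1+\tau^{1/j}$, and divide $\M$ into cubes with side of order $\tau^{1/j}$.

On each resulting box, let $\Pi f$ be the Taylor polynomial of $f$ of degree $j-1$ at a corner. Put $\Pi f=0$ elsewhere. On the boxes, A1 gives $|f-\Pi f|\le C\tau(1+t)^{-1-\sigma}$, so $\norm{f-\Pi f}_1\le C\tau$. The span of $\Pi\FF$ has dimension
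\[L\le C\tau^{-(d+1)/j}\log(1/\tau),\]
which is at most $Ch^{-\epsilon'}$ if $j$ is large enough. By A4, $L\ge1$ for small $h$. Under A5 the span of $\FF$ is already finite-dimensional, and we take $\Pi$ to be the identity.

As in \cite{AK}, choose $e_1,\dots,e_L\in\FF$ such that $|\det(\Pi e_1,\dots,\Pi e_L)|$, computed in any basis of this span, is at least half its supremum. Cramer's rule gives $\Pi f=\sum_lc_l(f)\Pi e_l$ with $|c_l(f)|\le2$. The error in the lemma is therefore at most $(2L+1)C\tau\le h^{n+1}$. Finally, $c_l(f)$ is linear in $\Pi f$, and $u\mapsto\Pi S_uf$ is continuous.
\end{proof}

\subsection*{Raising the kernel near lag zero}
Let $\Theta\ge1$ be a large constant, to be fixed independently of $h$, and put
\begin{equation}\label{eq:scales}
a=\Theta h,\qquad b=\Theta La^2,\qquad\eta=\Theta L^nb=\Theta^4L^{n+1}h^2.
\end{equation}
For small $h$ we have $b\le\eta\le h$. Constants written $C_0$ do not depend on $\Theta$, while other constants may. Define
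\[\tilde k(t,x,y)=k(t,x,y)+r(t),\qquad r(t)=\eta\,w(t)\bm1\{0<t\le\eta^{1/p}\}.\]
Considering $t\le\eta^{1/p}$ and $t>\eta^{1/p}$ separately, we obtain from A2 that
\begin{equation}\label{eq:floor}
\max\{\bar k(t),\eta w(t)\}\le C_0\,\tilde k(t,x,y).
\end{equation}

Let $\tilde P$ be the law of the marked Hawkes process with background $\lambda_0$ and kernel $\tilde k$. Its branching operator maps $v$ to $v-1+O(h)$, so its clusters are finite. Its intensity is at least $\min\lambda_0$ and exceeds $\lambda$ by $\sum_\ell r(t-t_\ell)$. Since $\norm r_\infty\le C\eta$ and $\norm r_1\le C\eta^{1+1/p}$, Lemma \ref{lem:moments} and \eqref{eq:KL} give
\begin{equation}\label{eq:lift}
H^2(P_T,\tilde P_T)\le CT\eta^{2+1/p}.
\end{equation}
We will approximate $\tilde P_T$ to within $O(Th^{n+1})$ in total variation.

\subsection*{The algebra of cluster laws}
Let $\A$ be the space of finite signed measures on finite point configurations in $[0,\infty)\times\M$, with the total variation norm. Define the product of two measures as the image of their product measure under superposition. Then $\A$ is a commutative Banach algebra, whose unit is the point mass at the empty configuration. Integrals in $\A$ are taken setwise, and $O(\cdot)$ refers to the norm.

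The total mass is multiplicative. The map $\theta_u$ that delays every point by $u$ is an isometric homomorphism. Put $\Exp(R)=\exp(R-\mass R)$. For a positive measure $R$, this is the law of the superposition of a Poisson collection of configurations with intensity $R$. In general $\norm{\Exp(R)}\le\exp(\norm R-\mass R)$. Differentiating along a segment therefore gives
\begin{equation}\label{eq:explip}
\norm{\Exp(R)-\Exp(R')}\le e^{\omega}\,\norm{R-R'-\mass(R-R')}
\end{equation}
whenever $\norm R-\mass R$ and $\norm{R'}-\mass R'$ are both at most $\omega$.

Let $X_y\in\A$ be the law of a $\tilde k$-cluster with root $(0,y)$. Let $\delta_y$ be the point mass at the configuration $\{(0,y)\}$. For an integrable function $f$ put
\[[f]=\int_0^\infty\!\!\int_\M f(u,y)\,\theta_uX_y\,dy\,du,\qquad\text{so that }\norm{[f]}\le\norm f_1.\]
The branching property says that $X_y=\delta_y\Exp([\tilde k_y])$. Splitting a product of brackets according to which root comes first gives
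\begin{equation}\label{eq:eldest}
[f_1]\cdots[f_m]=\sum_{i=1}^m\int_0^\infty\!\!\int_\M f_i(u,y)\,\theta_u\Big(X_y\prod_{j\ne i}[S_uf_j]\Big)\,dy\,du,
\end{equation}
since ties have measure zero. This identity lets us treat younger siblings as children of the eldest.

\subsection*{The types}
Put $G_z=([\partial_{x_1}k_z],\dots,[\partial_{x_d}k_z])\in\A^d$ and $W_l=b[e_l]$ for $1\le l\le L$. For $y\in A_z$ put $\zeta=(y-z)/h$.

We use real polynomials $F$ in formal variables $\zeta=(\zeta_1,\dots,\zeta_d)$ and $W=(W_1,\dots,W_L)$. We write $|F|$ for the sum of the absolute values of the coefficients, which is a submultiplicative norm. In an identity in $\A$, a polynomial is evaluated at the quantities just defined. Lemma \ref{lem:basis} gives
\begin{equation}\label{eq:replace}
[f]=b^{-1}\sum_lc_l(f)W_l+O(h^{n+1})\qquad(f\in\FF),
\end{equation}
and the linear polynomial on the right has coefficient norm at most $2L/b$.

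Let $\gamma$ range over the nodes of the product Gauss--Hermite rule for the standard normal law on $\R^d$, with $n+1$ nodes in each coordinate and weights $\pi_\gamma^0>0$. Let $\He_\alpha$ be the Hermite polynomials, defined by $\exp(\gamma\cdot x-x\cdot x/2)=\sum_\alpha\He_\alpha(\gamma)x^\alpha/\alpha!$. Put
\[\pi_\gamma(s)=\pi_\gamma^0\sum_{|\alpha|\le n}\He_\alpha(\gamma)\frac{s^\alpha}{\alpha!}.\]
If $\Theta$ is large, then $\pi_\gamma(s)>0$ whenever $|s|_\infty\le1/\Theta$.

The rule is exact up to degree $2n+1$ in each coordinate. So $\sum_\gamma\pi_\gamma^0\He_\alpha(\gamma)\He_\beta(\gamma)=\alpha!\,\bm1\{\alpha=\beta\}$ for $|\alpha|,|\beta|\le n$. Hence $\sum_\gamma\pi_\gamma(s)\exp(\gamma\cdot x-x\cdot x/2)$ and $\exp(s\cdot x)$ have the same power series in $x$ up to degree $n$. Substituting $x=aG_z$ gives, for $y\in A_z$,
\begin{equation}\label{eq:hermite}
\exp\big((y-z)\cdot G_z\big)=\sum_\gamma\pi_\gamma\Big(\frac{y-z}a\Big)\exp\Big(a\gamma\cdot G_z-\frac{a^2}2G_z\cdot G_z\Big)+O(h^{n+1}).
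\end{equation}

Put $D=n^2+n$. A \emph{type} is a tuple $i=(z,\gamma,U,V)$, where $z$ is a centre, $\gamma$ is a node, and
\begin{itemize}
\item $U$ is $0$, or $1$, or plus or minus a monomial in $\zeta$ of degree between $1$ and $D$;
\item $V$ is $0$, or plus or minus a monomial in $W$ of degree between $1$ and $D$.
\end{itemize}
We write $z_i$ for the centre of type $i$. The number of types is at most
\begin{equation}\label{eq:count}
Ch^{-d}L^D.
\end{equation}

Let $\log_n(1+V)$ be the formal series $\log(1+V)$ with all terms of degree above $n$ in $W$ removed. Since $\norm{W_l}\le Cb\le Ch$,
\begin{equation}\label{eq:log}
\exp(\log_n(1+V))=1+V+O(h^{n+1}).
\end{equation}
For the type $i=(z,\gamma,U,V)$, define
\begin{align*}
\psi_i(y)&=\bm1_{A_z}(y)\,e^{-\norm{\tilde k_y}_1}\,\pi_\gamma\Big(\frac{y-z}a\Big)(1+U(\zeta)),\\
R_i&=[\tilde k_z]+a\gamma\cdot G_z-\frac{a^2}2G_z\cdot G_z+\log_n(1+V).
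\end{align*}
The function $\psi_i$ is positive on $A_z$. The mark distribution $q_i$ is the probability measure with density proportional to $\psi_i$. Finally put
\[Y_i=\Big(\int\delta_y\,q_i(dy)\Big)\Exp(R_i).\]
This is a signed measure of mass one. The next two lemmas show that the $Y_i$ nearly satisfy the branching equations of a Hawkes process with non-negative kernels.

\begin{lemma}\label{lem:cell}
Let $\Theta$ be large and $h$ small. Let $F$ have degree at most $n$ in $\zeta$ and at most $n$ in $W$, with $|F|\le1/4$. For each centre $z$ there are weights $\omega_i(F)\ge0$, continuous in $F$, such that
\[\int_{A_z}X_y\,(1+F)\,dy=\sum_{i:z_i=z}\omega_i(F)Y_i+O(h^{n+1+d}),\]
uniformly in $z$ and $F$.
\end{lemma}
\begin{proof}
Put $\varrho_y=k_y-k_z-(y-z)\cdot\nabla_xk_z$. Since $r$ does not depend on the marks,
\begin{equation}\label{eq:factor}
X_y(1+F)=\delta_y\,e^{-\norm{\tilde k_y}_1}\exp([\tilde k_z])\,\exp\big((y-z)\cdot G_z\big)\,(1+F)\exp([\varrho_y]).
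\end{equation}
Taylor's theorem and A2 give, for $y\in A_z$,
\[[\varrho_y]=\sum_{2\le|\alpha|\le n}\frac{h^{|\alpha|}\zeta^\alpha}{\alpha!}[\partial_x^\alpha k_z]+O(h^{n+1}).\]
By \eqref{eq:replace}, this is $F_1+O(h^{n+1})$ for a polynomial $F_1$ that is linear in $W$ and has degree at most $n$ in $\zeta$. For large $\Theta$,
\[|F_1|\le C_0Lh^2/b=C_0\Theta^{-3}\le1/4.\]
Define $F_2$ by $1+F_2=(1+F)\sum_{m=0}^nF_1^m/m!$. Its degrees in $\zeta$ and in $W$ are at most $D$, and $|F_2|\le\frac54e^{1/4}-1<1$. Since $[\varrho_y]=O(h^2)$,
\[(1+F)\exp([\varrho_y])=1+F_2+O(h^{n+1}).\]

Because $|F_2|<1$, the polynomial $1+F_2$ is a convex combination of $1$ and terms of the form $1\pm(\text{monomial})$. The term $1-1$ can be dropped. For a monomial that involves both $\zeta$ and $W$, use
\[1+UV=\tfrac12(1+U)(1+V)+\tfrac12(1-U)(1-V).\]
We obtain $1+F_2=\sum_{U,V}s_{UV}(1+U)(1+V)$, with $U,V$ as in the definition of a type. The weights $s_{UV}$ are non-negative, sum to at most one, are continuous in $F$, and do not depend on $y$.

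Insert this expression, \eqref{eq:log} and \eqref{eq:hermite} into \eqref{eq:factor}. All factors have bounded norm, so
\[X_y(1+F)=\sum_{i=(z,\gamma,U,V)}s_{UV}\,\psi_i(y)\,\delta_y\exp(R_i)+O(h^{n+1}),\]
where the sum is over the types with centre $z$. Integrate over $A_z$ and take $\omega_i(F)=s_{UV}\,e^{\mass R_i}\int\psi_i$.
\end{proof}

\begin{lemma}\label{lem:kernels}
Let $\Theta$ be large and $h$ small. There are integrable kernels $g_{ij}\ge0$ such that, uniformly in the type $j$ and the centre $z'$,
\begin{align}
R_j&=\sum_i\int_0^\infty g_{ij}(u)\,\theta_uY_i\,du+O(h^{n+1}),\label{eq:consistent}\\
\sum_{i:z_i=z'}\norm{g_{ij}}_1&=\int_0^\infty\!\!\int_{A_{z'}}k(u,z_j,y)\,dy\,du+O(h^{1+d}).\label{eq:masses}
\end{align}
\end{lemma}
\begin{proof}
Let $j=(z,\gamma,U,V)$. The element $R_j$ is a polynomial in brackets with no constant term. Applying \eqref{eq:eldest} to each of its monomials gives
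\begin{equation}\label{eq:Rj}
R_j=\int_0^\infty\!\!\int_\M\theta_u\big(X_y\,\Phi(u,y)\big)\,dy\,du,
\end{equation}
where
\begin{align*}
\Phi(u,y)={}&\tilde k(u,z,y)+a\gamma\cdot\nabla_xk(u,z,y)\\
&-a^2\sum_{m=1}^d\partial_{x_m}k(u,z,y)\,[S_u\partial_{x_m}k_z]+\Phi'(u,y).
\end{align*}
The term $\Phi'$ comes from $\log_n(1+V)$. It is a sum of at most $n^2$ terms. Each is the product of a number in $[-1,1]$, a scalar $be_l(u,y)$, and at most $n-1$ factors of the form $b[S_ue_{l'}]$. In particular,
\begin{equation}\label{eq:Phi}
\Phi(u,y)=k(u,z,y)+O(h\,w(u)).
\end{equation}

Fix $u>0$ and a centre $z'$, and let $y\in A_{z'}$. In $\Phi$, replace each bracket by its linear polynomial from \eqref{eq:replace}. Replace each scalar function of $y$ by its Taylor polynomial of degree $n$ at $z'$, written in the variable $\zeta=(y-z')/h$. The result is
\begin{equation}\label{eq:PhiF}
\Phi(u,y)=\tilde k(u,z,z')(1+F_{j,u,z'})+O(h^{n+1}w(u)),
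\end{equation}
where $F_{j,u,z'}$ has degree at most $n$ in $\zeta$ and in $W$, and its coefficients are Borel in $u$. Bounding the four terms of $\Phi$ in turn gives
\[\tilde k(u,z,z')\,|F_{j,u,z'}|\le C_0\Big(h\,\bar k(u)+a\,\bar k(u)+\frac{La^2}b\,\bar k(u)+L^nb\,w(u)\Big).\]
The last term does not vanish at lag zero, which is why the kernel was raised. By \eqref{eq:floor} and \eqref{eq:scales},
\[|F_{j,u,z'}|\le C_0\Big(h+a+\frac{La^2}b+\frac{L^nb}\eta\Big)=C_0\Big(h+\Theta h+\frac2\Theta\Big).\]
This is at most $1/4$ if we first fix $\Theta$ large and then take $h$ small.

We may therefore apply Lemma \ref{lem:cell} and define
\[g_{ij}(u)=\tilde k(u,z_j,z_i)\,\omega_i(F_{j,u,z_i})\ge0.\]
That lemma and \eqref{eq:PhiF} give
\begin{equation}\label{eq:local}
\int_{A_{z'}}X_y\Phi(u,y)\,dy=\sum_{i:z_i=z'}g_{ij}(u)Y_i+O(h^{n+1+d}w(u)).
\end{equation}
Take total masses in \eqref{eq:local}, use \eqref{eq:Phi}, and integrate in $u$. This proves \eqref{eq:masses} and integrability. Next apply $\theta_u$ to \eqref{eq:local}, integrate in $u$, and sum over the $h^{-d}$ cubes. By \eqref{eq:Rj}, this proves \eqref{eq:consistent}.
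\end{proof}

\subsection*{Completion of the proof}
On $A_z$, Taylor's theorem gives $\lambda_0(y)=\lambda_0(z)(1+F_z(\zeta))+O(h^{n+1})$ with $|F_z|=O(h)$. Put $\lambda_{0i}=\lambda_0(z_i)\omega_i(F_{z_i})$. By Lemma \ref{lem:cell},
\begin{equation}\label{eq:immigrants}
\int_\M\lambda_0(y)X_y\,dy=\sum_i\lambda_{0i}Y_i+O(h^{n+1}).
\end{equation}
The representation has backgrounds $\lambda_{0i}$, kernels $g_{ij}$ and mark distributions $q_i$. None of these depends on $T$.

Since $v$ is Lipschitz, \eqref{eq:masses} gives
\begin{equation}\label{eq:drift}
\sum_i\norm{g_{ij}}_1v(z_i)=\KK v(z_j)+O(h)=v(z_j)-1+O(h).
\end{equation}
As $v$ is bounded and at least one, the representation is subcritical for small $h$.

Let $Y'_j\in\A$ be the actual law of its marked cluster with a root of type $j$ at time zero, after the types are erased. Then
\[Y'_j=\Big(\int\delta_y\,q_j(dy)\Big)\Exp(R'_j),\qquad R'_j=\sum_i\int_0^\infty g_{ij}(u)\,\theta_uY'_i\,du.\]
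The measure $R'_j$ is positive, and $R_j$ is within $O(h)$ of the positive measure $[\tilde k_{z_j}]$. So \eqref{eq:explip} applies with $\omega=Ch$. Put $\Delta_j=\norm{Y_j-Y'_j}$. Each $Y_i-Y'_i$ has mass zero, so \eqref{eq:consistent} gives
\[\Delta_j\le e^{Ch}\sum_i\norm{g_{ij}}_1\Delta_i+Ch^{n+1}.\]
Let $\Delta=\max_j\Delta_j/v(z_j)$, which is finite. By \eqref{eq:drift}, for small $h$,
\[\Delta\le\Big(1-\frac1{2\sup v}\Big)\Delta+Ch^{n+1}.\]
Hence $\Delta_j\le Ch^{n+1}$ for every $j$.

Taking masses in \eqref{eq:immigrants} shows that $\sum_i\lambda_{0i}\le C$. So the positive measures
\[J=\int_\M\lambda_0(y)X_y\,dy,\qquad J'=\sum_i\lambda_{0i}Y'_i\]
differ by $O(h^{n+1})$. The laws $\tilde P_T$ and $Q_T$ are obtained from $\Exp(\int_0^T\theta_sJ\,ds)$ and $\Exp(\int_0^T\theta_sJ'\,ds)$ by deleting all points from time $T$ on. By \eqref{eq:explip} with $\omega=0$,
\[H^2(\tilde P_T,Q_T)\le\norm{\tilde P_T-Q_T}\le2T\norm{J-J'}\le CTh^{n+1}.\]
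Combine this with \eqref{eq:lift}, \eqref{eq:scales} and $n\ge4+2/p$. The triangle inequality for $H$ gives
\[H^2(P_T,Q_T)\le CT\,L^{(n+1)(2+1/p)}\,h^{4+2/p}.\]

By \eqref{eq:count} and Lemma \ref{lem:basis}, there are at most $Ch^{-d-D\epsilon'}$ types. For large $K$ we can therefore take $h\asymp K^{-1/(d+D\epsilon')}$ and use at most $K$ of them. Then $H^2(P_T,Q_T)\le CTK^{-\vartheta}$, where
\[\vartheta=\frac{(2+1/p)\,(2-(n+1)\epsilon')}{d+D\epsilon'}.\]
Neither $n$ nor $D$ depends on $\epsilon'$, so $\vartheta\ge(4+2/p)/d-\epsilon$ when $\epsilon'$ is small. Under A5 we have $L\le C$, and the choice $h\asymp K^{-1/d}$ gives the bound with $\epsilon=0$. \qed

\end{document}
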